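# Randomized Clustering Games: Near-Optimal Security against Poisoning for k-Means and k-Median with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—When clustering is applied to malware, the attacker supplies part of the data, and a few crafted records can change how many others are grouped. Randomization has been suggested as a remedy. In this work, we determine how much it can achieve, up to polylogarithmic factors. We consider a game in which a learner must approximate the k-means or k-median optimum on at most $n$ records, discarding at most $\varepsilon n$ of them, while an attacker who knows everything except the learner's random seed inserts or deletes $m$ records. We give a polynomial-time strategy that attains a constant approximation factor in every metric space, and under which only $O\big((m/\varepsilon)\log^3 n\,\log\log(n\Delta)\big)$ clean records change cluster in expectation. Here $\Delta$ bounds the ratio between nonzero distances. The bound depends neither on $k$ nor on the dimension, and it requires no separation between clusters. For $\varepsilon\le 1/100$ and $2\le k\le\varepsilon n$, a worst-case damage of order $\min\{n,m/\varepsilon\}$ is unavoidable. Randomization is essential: for $\varepsilon\le1/100$ and two clusters in the plane, every deterministic approximation algorithm has an input on which one inserted record relabels $n/10$ others. Finally, we build a single hierarchy that offers a similar protection for all $k$ at once, with cost and outliers bounded in expectation.

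## I. Introduction

Clustering is often applied to data that an adversary helps to produce. A typical example is the grouping of collected malware samples into families. Biggio *et al.* [2], [3] showed that a small number of *poisoning* samples can subvert the algorithms used for this purpose. Their attacks target specific algorithms. They leave open whether any algorithm can both cluster well and resist poisoning.

Several kinds of stability guarantee are known (see Sect. VI). Some assume that the data contain well-separated clusters [4]. Others concern the removal of a *random* record [5], [6], or count changes of cluster centers instead of changes of membership [18], [19]. None of these bounds the number of clean records that a worst-case insertion can relabel on arbitrary data.

Rota Bulò *et al.* [1] introduced *randomized prediction games*, in which a classifier and an attacker simultaneously choose distributions over their actions. In their conclusions, they suggested that such games could also yield countermeasures against the poisoning of clustering. Simple uses of randomness do not go far. For instance, a random sample of $s$ records is altered by one insertion with probability about $s/n$. This bounds the damage only by about $s$, and $s$ must be at least the number of clusters $k$.

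In this work we confirm that suggestion, and we quantify the benefit of randomization. For learners that approximate the k-means or k-median optimum and may discard $\varepsilon n$ records, with $\varepsilon\le1/100$, we prove the following.

1. A randomized learner with a constant approximation factor can limit the expected damage per poisoning record to $1/\varepsilon$, times a polylogarithmic factor, for every $k$ and every metric (Thm. 1).
2. Every deterministic learner can be made to relabel $n/10$ records by one insertion, already for $k=2$ in the plane (Thm. 2). The obstruction is topological, so additional computation does not remove it.
3. The factor $1/\varepsilon$ is necessary for $2\le k\le\varepsilon n$ (Thm. 3).
4. At the price of further logarithms, one hierarchy protects all values of $k$ simultaneously, with cost and outliers bounded in expectation (Thm. 4).

Sect. II defines the game, states the main theorem and proves the lower bounds. Sect. III constructs the learner's strategy, and Sect. IV extends it to hierarchies. Sect. V interprets the guarantees, Sect. VI reviews related work, and Sect. VII lists open questions.

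## II. Randomized Clustering Games

Fix a real $p\ge1$. The choice $p=1$ gives k-median, and $p=2$ gives k-means. The constants $C$, $C_1$ and those hidden in $O(\cdot)$ depend only on $p$.

Let $\mathcal X$ be a finite, totally ordered set of *records* with a pseudometric $d$, so that distinct records may share a location. Nonzero distances lie in $[1,\Delta]$. A *data set* is a subset $P\subseteq\mathcal X$ with $|P|\le n$, where $n\ge100$. The learner knows $n$ and $\Delta$, and reads only the order and the distances within $P$.

A *clustering* is a map $\phi:P\to P\cup\{\bot\}$. Records mapped to $\bot$ are *outliers*. Every other nonempty fiber $\phi^{-1}(c)$ is a *cluster*, with *prototype* $c$. We write

$$\operatorname{cost}(\phi)=\sum_{\phi(x)\ne\bot}d(x,\phi(x))^p,\qquad V(O)=\sum_{x\in P}d(x,O)^p,$$

and we let $\mathrm{Opt}_k$ be the minimum of $V(O)$ over $O\subseteq P$ with $1\le|O|\le k$. Thus $\mathrm{Opt}_k$ is either $0$ or lies in $[1,n\Delta^p]$. Allowing centers outside $P$, such as Euclidean means, lowers it by a factor of at most $2^p$.

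### A. Definition of randomized clustering game

The game has the following components.

1. The learner chooses a *strategy*, which maps each data set $P$ and a random seed to a clustering $\phi_P$. The seed may attach independent random variables to each record.
2. The attacker knows the strategy and the clean data $P$, but not the seed. It chooses a data set $P'$ with $|P\triangle P'|\le m$.
3. The *damage* is the number of $x\in P\cap P'$ with $\phi_P(x)\ne\tau(\phi_{P'}(x))$, minimized over all permutations $\tau$ of $\mathcal X$, where $\tau(\bot)=\bot$. Both clusterings use the same seed.

Merely renaming a cluster therefore causes no damage. A strategy is *$(\alpha,\varepsilon)$-accurate* if on every data set, with probability at least $3/4$, it returns at most $k$ clusters, at most $\varepsilon n$ outliers, and cost at most $\alpha\,\mathrm{Opt}_k$.

Our upper bounds control a larger quantity, in which renaming is not free. For maps $f$ on $P$ and $f'$ on $P'$, let

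$$\delta(f,f')=|P\triangle P'|+|\{x\in P\cap P':f(x)\ne f'(x)\}|.$$

A family of random maps has *sensitivity* $A$ if $\mathbb E\,\delta(f_P,f_{P'})\le A\,|P\triangle P'|$ for all $P,P'$. Since $\delta$ is a metric, it suffices to check the case $P'=P\cup\{v\}$. Primes always refer to the run on $P'$.

### B. Existence of a secure strategy

**Theorem 1 (Security).** *Let $k\ge1$ and $3/n\le\varepsilon\le1$. There is a randomized strategy, running in time polynomial in $n$ and $\log\Delta$, that*

*(i) always returns at most $k$ clusters and at most $\varepsilon n$ outliers,*

*(ii) has cost at most $C\cdot\mathrm{Opt}_k$ with probability at least $1-1/n$, and*

*(iii) has sensitivity $O(\varepsilon^{-1}\log^3n\,\log\log(n\Delta))$.*

The proof occupies Sect. III.

### C. Insecurity of deterministic strategies

The next result relies on the fact that two clusters can exchange places while always remaining far apart. The argument is in the spirit of topological social choice [16].

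**Theorem 2.** *Let $\alpha\ge1$, $0\le\varepsilon\le1/100$ and $k=2$. For every deterministic $(\alpha,\varepsilon)$-accurate strategy there is a data set in the plane, with $\Delta$ polynomial in $n$ and $\alpha$, on which one insertion causes damage at least $n/10$.*

*Proof.* Place sites $0,\dots,2M-1$ evenly on a circle, with consecutive sites at distance $1$. Choose $M$ so that the diameter $D>2$ satisfies $((D-2)/2)^p>\alpha n$. Let $t\in\{n-1,n\}$ be even. For each *slot* $i\le t$ and each site $j$, put a record $(i,j)$ at site $j$.

A map $\sigma$ from slots to sites defines the data set $\{(i,\sigma(i)):i\le t\}$. Its clustering is described by a vector $y_\sigma\in\{-1,0,1\}^t$, where $0$ marks outliers. This vector is determined up to a global sign.

Suppose that every insertion causes damage below $n/10$. Call two maps *adjacent* if they differ in at most one slot. Adjacent data sets are linked by a deletion and an insertion. Hence $y_\sigma$ is within Hamming distance $\kappa=n/5+1$ of $y_{\sigma'}$ or of $-y_{\sigma'}$. In the first case we call them *aligned*.

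We claim that the signs can be chosen so that all adjacent pairs are aligned. Let $\sigma_0$ send the first half of the slots to site $0$ and the second half to site $M$. Let $\sigma^{j}$ agree with $\sigma$ on the slots up to $j$, and with $\sigma_0$ on the rest. The paths $\sigma^0,\sigma^1,\dots,\sigma^t$ form a tree rooted at $\sigma_0$, and we align the signs along this tree.

Let $\sigma,\sigma'$ be adjacent, and assume inductively that $\sigma^j,\sigma'^j$ are aligned. Then the vectors of $\sigma^{j+1}$ and $\sigma'^{j+1}$ are within distance $3\kappa$. If they were not aligned, one of them would be within $4\kappa$ of its own negative. This is impossible, because $4\kappa<t-\varepsilon n$. The claim follows.

Now consider a loop that starts at $\sigma_0$ and moves one slot at a time. Call the slots at site $0$ the *head*, and the others the *tail*.

- For $j=0,\dots,M-1$, move the head from site $j$ to $j+1$, and the tail from $j+M$ to $j+M+1$ modulo $2M$.
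- From then on, let the head be the set of slots at site $M$. Alternately move one slot of the first half to site $0$ and one slot of the second half to site $M$, until $\sigma_0$ is restored.

Throughout the loop, $\mathrm{Opt}_2\le n$, and the two groups are at distance at least $D-2$. So no cluster meets both groups. Each group has more than $\varepsilon n$ slots. Hence the non-outliers of the head share one sign, and those of the tail have the opposite sign.

The sign of the head cannot flip in one step, as this would change at least $t-1-2\varepsilon n>\kappa$ entries. But the head is the first half of the slots at the start, and the second half at the end. So $y_{\sigma_0}$ gives both halves the same sign, a contradiction. ∎

### D. Limits of randomized strategies

**Theorem 3.** *Let $\alpha\ge1$, $0\le\varepsilon\le1/100$, $2\le k\le n/100$ and $m\ge1$. For every $(\alpha,\varepsilon)$-accurate strategy there is a data set on the line, with $\Delta$ polynomial in $n$ and $\alpha$, on which at most $m$ insertions cause expected damage at least*

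$$\frac n{24}\min\Big\{1,\frac m{4\varepsilon n+k}\Big\}.$$

*Proof.* Let $P$ have $t=\lfloor n/(2k)\rfloor$ records at each of the points $1,\dots,k$, so that $kt\ge0.49n$. Since $\mathrm{Opt}_k=0$, an accurate output on $P$ has clusters of size at most $t$.

Obtain $P'$ by adding $j=\lceil k/2\rceil$ remote sites, each with $\lfloor4\varepsilon n/j\rfloor+1$ records. This takes $m_0\le4\varepsilon n+k$ insertions, and the optimum on $P'$ is at most $nk^p$. Place the remote sites at distance at least $D$ from each other and from $P$, where $(D/2)^p>\alpha nk^p$.

An accurate output on $P'$ never groups a remote site with another location. It also discards fewer than $j/4$ remote sites entirely. Hence at most $5k/8$ of its clusters meet $P$.

Both outputs are accurate with probability at least $1/2$. In that case at most $5kt/8+\varepsilon n$ records keep their label under any renaming, so the damage is at least $3kt/8-\varepsilon n\ge n/6$.

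Split the insertions into $\lceil m_0/m\rceil$ batches of size at most $m$. Renamings compose, so the total damage is at most the sum of the damages of the batches. Some batch therefore causes expected damage at least $n/(12\lceil m_0/m\rceil)$. ∎

For $2\le k\le\varepsilon n$ the bound is $\Omega(\min\{n,m/\varepsilon\})$, which matches Thm. 1 up to the logarithms. The case $\varepsilon=0$, $k=2$ shows that outliers cannot be dispensed with.

## III. Randomized Clustering Games for k-Means and k-Median

We first solve a problem in which each cluster has a price, as in Lagrangian relaxation [23]. We then merge a few clusters to meet the limit $k$. Finally, we select the price in a way that the attacker can hardly influence. Different stages use independent parts of the seed.

### A. Random pivots

We use the Pivot procedure of [7]. Give the vertices of a graph independent exponential clocks of rate one. All vertices start *free*. When the clock of a free vertex rings, that vertex becomes a *pivot*, and it *captures* itself and its free neighbors. Captured vertices cease to be free. Let $\pi(x)$ be the captor of $x$. The pivots form an independent set.

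A *dependency path* is a path $x_0,\dots,x_{2j}$ with increasing clocks, in which the even-indexed vertices are pivots and each odd-indexed vertex is captured by its predecessor. We need one external result.

**Fact (Fischer and Noever [10]).** *There is an absolute constant $c$ such that, in any graph with at most $n$ vertices, with probability at least $1-1/n$ every dependency path has at most $c\log n$ vertices.*

Stability properties close to part (ii) below appear in [8], [9].

**Lemma 1.** *In graphs with at most $n$ vertices,*

*(i) the matrix $Z(x,y)=\Pr[\pi(x)=y]$ is symmetric, hence doubly stochastic;*

*(ii) inserting or deleting one vertex gives $\mathbb E\,\delta(\pi,\pi')=O(\log n)$.*

*Proof.* For adjacent $x\ne y$, both $Z(x,y)$ and $Z(y,x)$ equal $\int_0^\infty\Pr[x,y\text{ are free at time }t]\,dt$. This proves (i).

For (ii), insert a vertex $v$ and run both processes with the same clocks. Let $K_t$ be the set of vertices free in both runs at time $t$. Let $D_t$ be the set of those free in exactly one run, so $D_0=\{v\}$. There are two kinds of transition.

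- A vertex of $K_t$ rings. Its neighbors in $K_t$ get the same captor in both runs, and its neighbors in $D_t$ leave $D_t$.
- A vertex of $D_t$ rings. Its neighbors in $K_t$ enter $D_t$, and some vertices leave $D_t$.

A vertex enters $D_t$ at most once, and if it never does, its two captors agree.

Give $v$ generation $0$. A vertex that enters $D_t$ when one of generation $g$ rings gets generation $g+1$. Let $n_g$ count the vertices of generation $g$. Let $e_g(t)$ count the edges between $K_t$ and the members of $D_t$ of generation $g$.

Generation $g+1$ is created at rate $e_g(t)$. Generation $g$ is removed by rings in $K_t$ at this same rate. Therefore

$$\mathbb E\,n_{g+1}=\mathbb E\int_0^\infty e_g(t)\,dt\le\mathbb E\,n_g\le\dots\le1 .$$

The ancestors $x_0=v,x_1,\dots,x_{g-1}$ of a vertex of generation $g$ form a path with increasing clocks. In the larger graph, the even-indexed ones are pivots and capture their successors. After dropping the last vertex if necessary, this is a dependency path. By the Fact, with probability at least $1-1/n$ no generation exceeds $c\log n+1$. Since $\sum_gn_g\le n$ always, we get $\mathbb E\sum_g n_g\le c\log n+3$. ∎

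### B. Clustering at a fixed price

Let $N(x,\rho)=|\{y\in P:d(x,y)\le\rho\}|$. One inserted record can change this count for every $x$ at once. We replace it with a stable estimate, using the edge-addition device of [12].

**Lemma 2.** *For $\rho>0$ and an integer $b\ge1$, one can compute $\nu:P\to\{0,\dots,b\}$ such that*

$$\min\{b,N(x,\rho/2)\}\le\nu(x)\le N(x,\rho),$$

*and $\sum_{x\in P}|\nu(x)-\nu'(x)|\le2b$ whenever $P'=P\cup\{v\}$.*

*Proof.* Scan the pairs of distinct records at distance at most $\rho$, in lexicographic order. Keep a pair if each of its members lies in fewer than $b$ pairs kept so far. Let $\deg(x)$ count the kept pairs that contain $x$, and set

$$\nu(x)=\max\{\deg(x),\min\{b,N(x,\rho/2)\}\}.$$

The two bounds on $\nu(x)$ are immediate.

Throughout the scan we have $\sum_{x\in P}|\deg(x)-\deg'(x)|\le\deg'(v)$. Indeed, keeping a pair that contains $v$ raises the right side by one, and the left side by at most one. If another pair is kept in only one run, one of its members has degree $b$ in the other run. That member's difference drops by one, and its partner's rises by at most one. So the final sum is at most $b$.

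The count $N(x,\rho/2)$ changes only if $d(x,v)\le\rho/2$, and then by one. If $\deg(x)=b$, we have $|\nu(x)-\nu'(x)|\le|\deg(x)-\deg'(x)|$ regardless. The records with $\deg(x)<b$ and $d(x,v)\le\rho/2$ are pairwise within distance $\rho$, so all their pairs were kept. There are thus at most $b$ of them, and they add at most $b$ to the sum. ∎

Fix a price $\lambda>0$, and draw $\theta$ uniformly from $[1/2,1]$. For each $\rho\in2^{\mathbb Z}$, apply Lem. 2 with $b_\rho=\lceil\lambda/\rho^p\rceil$. Let $r(x)$ be the smallest $\rho$ for which $\nu(x)\ge\theta b_\rho$. This test always succeeds if $b_\rho=1$, and always fails if $b_\rho>2n$.

We obtain a stable version of the radii of Mettu and Plaxton [11]:

$$N(x,r(x))\,r(x)^p\ge\lambda/2,\tag{1}$$

$$N(x,t)\,t^p\ge\lambda\ \Longrightarrow\ r(x)<4t.\tag{2}$$

For (2), take the power of two $\rho\in[2t,4t)$ and note that $N(x,\rho/2)\ge b_\rho$.

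Join $x$ and $y$ if $d(x,y)\le4\max\{r(x),r(y)\}$. Let $\psi_\lambda$ be the captor map of Pivot on this graph. Put $a=2\cdot32^p$, and let $O_\lambda$ minimize $V(O)+a\lambda|O|$ over nonempty $O\subseteq P$.

**Lemma 3.** *The clustering $\psi_\lambda$ has no outliers, and*

*(i) its sensitivity is $O(\log^2n)$;*

*(ii) it always has at most $|O|+2V(O)/\lambda$ clusters, for every nonempty $O\subseteq P$;*

*(iii) its expected cost is at most $2a\,V(O_\lambda)$.*

*Proof.* (i) Only $O(\log n)$ values of $\rho$ have a nontrivial test. For each of them, the test at $x$ changes with probability at most $2|\nu(x)-\nu'(x)|/b_\rho$. By Lem. 2, an insertion changes $O(\log n)$ radii in expectation. Changing a radius amounts to deleting and reinserting a vertex, so Lem. 1 applies.

(ii) Distinct pivots $c,c'$ satisfy $d(c,c')>2r(c)+2r(c')$. Hence at most $|O|$ pivots have $d(c,O)\le2r(c)$. For the other pivots, the balls of radius $r(c)$ are disjoint, and by (1) each contributes at least $\lambda/2$ to $V(O)$.

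(iii) Write $O=O_\lambda$, and assign each $x$ to a nearest center $o(x)\in O$. Suppose that $o$ receives $n_o$ records, at total cost $V_o$. Put

$$u_o=(2V_o/n_o)^{1/p},\qquad\eta(x)=d(x,O)+u_{o(x)}.$$

Then $\sum_x\eta(x)^p\le3\cdot2^{p-1}V(O)$. We claim that every edge satisfies

$$d(x,y)\le16\max\{\eta(x),\eta(y)\}.\tag{3}$$

This is clear if $o(x)=o(y)$. Otherwise, assume $r(x)\ge r(y)$, and put $o=o(x)$ and $t=(2\lambda/n_o)^{1/p}$. By Markov's inequality, at least $n_o/2$ records lie within $u_o$ of $o$, hence within $\eta(x)$ of $x$. By (2),

$$d(x,y)\le4r(x)\le16\max\{\eta(x),t\}.$$

We may therefore assume that $d(x,y)\le16t$. Deleting $o$ from $O$ does not improve the objective. Reassigning its records to $o(y)$ and using Minkowski's inequality gives $a\lambda\le n_o(u_o+d(o,o(y)))^p$. Consequently,

$$2d(x,y)\le32t\le u_o+d(o,o(y))\le\eta(x)+\eta(y)+d(x,y),$$

which proves (3).

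Given $\theta$, Lem. 1(i) now bounds the expected cost by

$$16^p\sum_{x,y}Z(x,y)\big(\eta(x)^p+\eta(y)^p\big)=2\cdot16^p\sum_x\eta(x)^p\le2aV(O).\qquad∎$$

We use the prices $\lambda\in2^{\mathbb Z}$ from $\lambda_{\min}$, the largest one below $1/(an)$, to $\lambda_{\max}$, the smallest one above $2n\Delta^p$.

At $\lambda_{\min}$, the choice $O=P$ has objective value below $1$. So $V(O_\lambda)=0$, and $\psi_\lambda$ has cost zero almost surely. At $\lambda_{\max}$, the graph is complete by (1), so there is a single cluster.

### C. Meeting the limit on the number of clusters

The attacker can cheaply create small clusters, so a small cluster must never displace a large one. We ensure this by ranking clusters by their rounded sizes.

Let $\mu(c)$ be the size of the cluster with prototype $c$. Draw $\xi$ uniformly from $[0,1)$. The *weight* $w(c)$ is the smallest element of $2^{\xi+\mathbb Z}$ that is at least $\mu(c)$, so $\mu(c)\le w(c)<2\mu(c)$. Records that are not prototypes have size and weight zero. Prototypes are ranked by decreasing weight, with ties broken by the order of $\mathcal X$.

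For two clusterings $\psi,\psi'$, call $c$ *altered* if $w(c)\ne w'(c)$.

**Lemma 4.**

*(i) $\mathbb E_\xi\sum_{c\ \mathrm{altered}}(w(c)+w'(c))\le16\,\delta(\psi,\psi')$.*

*(ii) Let $E,E'$ be finite sets of items, ranked by a common order of non-increasing weight, and keep the first $s$ items of each. The two selections differ by at most $2|E\triangle E'|$ items, whose total weight is at most twice that of $E\triangle E'$.*

*Proof.* If $\mu(c)<\mu'(c)$, then $c$ is altered with probability $\min\{1,\log_2(\mu'/\mu)\}\le2(\mu'-\mu)/\mu'$. Moreover, $w+w'\le4\mu'$. The opposite case is symmetric, and $\sum_c|\mu(c)-\mu'(c)|\le2\delta(\psi,\psi')$. This proves (i).

For (ii), adding or removing an item changes the selection by at most that item and one later item. ∎

A *type* is a triple $(k,B,\lambda)$, where $B\ge0$ is a cost budget. Put $\Lambda=40\cdot4^pa^2\lambda$ and $R(w)=(\Lambda/w)^{1/p}$. A *trial* of this type proceeds as follows.

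1. Compute $\psi=\psi_\lambda$ and the weights of its prototypes.
2. For each weight $w$, run Pivot on the prototypes of weight $w$, joining those at distance at most $2R(w)$.
3. The *target* of a non-pivot is its captor. The target of a pivot $c$ is the first other prototype, in the order of $\mathcal X$, that has weight at least $w(c)$ and lies within $R(w(c))$ of $c$. If there is none, $c$ has no target.
4. Mark each record independently with probability $1/2$. A prototype is *eligible* if it is marked and has an unmarked target.
5. Take the $s=\lfloor2B/\lambda\rfloor$ highest-ranked eligible prototypes, or all of them if there are fewer. Reassign the cluster of each to its target.

The target of an eligible prototype is not eligible. Hence each reassignment removes exactly one cluster, and no record moves twice. Since $\mu(c)(2R(w(c)))^p\le2^p\Lambda$, the cost of the trial is at most

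$$2^{p-1}\big(\operatorname{cost}(\psi)+2^ps\Lambda\big).$$

We fix $C_1\ge1$ so that this is at most $C_1B$ whenever $\operatorname{cost}(\psi)\le512a^2B$. The trial *succeeds* if it has at most $k$ clusters and cost at most $C_1B$.

**Lemma 5.** *Every trial has sensitivity $O(\log^3n)$. If $B\ge\mathrm{Opt}_k$, then for some price $\lambda$ a trial of type $(k,B,\lambda)$ succeeds with probability at least $1/14$.*

*Proof.* **Sensitivity.** Condition on Step 1, and let $W$ be the sum of $w(c)+w'(c)$ over the altered $c$. Apply Lem. 1 within each weight class. The prototypes whose captor changes in Step 2 then have expected total weight $O(W\log n)$.

Consider an unaltered prototype of weight $w$ that is a pivot in both runs. Its target can change only if an altered $c$ with $\max\{w(c),w'(c)\}\ge w$ lies within $R(w)$ of it. Pivots of weight $w$ are more than $2R(w)$ apart, so each altered $c$ affects at most one pivot per class. The class weights form a geometric sequence, so the affected pivots have total weight at most $2W$.

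Every other prototype keeps its weight, target and eligibility. By Lem. 4(ii), the clusters treated differently in Step 5 have expected total weight $O(W\log n)$. Weights dominate sizes, and $\mathbb EW=O(\log^2n)$ by Lems. 3(i) and 4(i). The first claim follows.

**Success.** Let $\lambda$ be the largest price with $V(O_\lambda)\le128a\,\mathrm{Opt}_k$. It exists, because $\lambda_{\min}$ qualifies. By Lem. 3(iii) and Markov's inequality,

$$\operatorname{cost}(\psi)\le512a^2\,\mathrm{Opt}_k\tag{4}$$

with probability at least $1/2$. Condition on Steps 1–3 and assume (4). The cost requirement then holds.

Let $\psi$ have $k+e$ clusters. We may assume that $e\ge1$, so $\lambda\ne\lambda_{\max}$. By Lem. 3(ii), $e\le2\,\mathrm{Opt}_k/\lambda$.

Put $O=O_{2\lambda}$ and $V=V(O)$. The choice of $\lambda$ gives $V>128a\,\mathrm{Opt}_k$. The optimality of $O$ gives $V+2a\lambda|O|\le\mathrm{Opt}_k+2a\lambda k$. Therefore

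$$k-|O|\ge V/(4a\lambda).\tag{5}$$

Let $I$ be the set of prototypes without a target. Distinct $c,c'\in I$ satisfy $d(c,c')>\max\{R(w(c)),R(w(c'))\}$, since otherwise the one of smaller or equal weight would have a target. So at most $|O|$ members of $I$ have $d(c,O)\le R(w(c))/2$. Each other member has $\mu(c)\,d(c,O)^p>\Lambda/2^{p+1}$.

On the other hand, the triangle inequality and (4) give

$$\sum_c\mu(c)\,d(c,O)^p\le2^{p-1}(\operatorname{cost}(\psi)+V)\le2^{p-1}\cdot5aV.$$

Hence $|I|\le|O|+V/(8a\lambda)$. By (5), the number $M$ of prototypes with a target satisfies

$$M\ge k-|I|\ge\frac V{8a\lambda}\ge\frac{16\,\mathrm{Opt}_k}\lambda\ge8e.$$

The number of eligible prototypes has mean $M/4$ and is at most $M$. It is therefore at least $M/8\ge e$ with probability at least $1/7$. Since also $s\ge e$, Step 5 then leaves at most $k$ clusters. ∎

By the remarks on the extreme prices, three kinds of type succeed almost surely:

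- (a) $(k,B,\lambda_{\max})$, if $B\ge n\Delta^p$;
- (b) $(n,B,\lambda_{\min})$, for every $B$;
- (c) $(k,0,\lambda_{\min})$, if $\mathrm{Opt}_k=0$.

### D. Selecting a trial

Returning the first successful trial would be insecure, because one record can decide whether a trial succeeds. We use the outliers to soften this decision.

Let $z=\lfloor\varepsilon n/3\rfloor$, so $z\ge\varepsilon n/6$. The *defect* of a trial is the larger of two numbers:

- the number of records outside its $k$ largest clusters;
- the least number of records whose removal brings its cost down to at most $C_1B$.

The defect is $1$-Lipschitz with respect to $\delta$, and it vanishes on success. A trial *passes* if its defect is below an independent threshold, uniform on $(0,z)$.

To *trim* a trial, compute fresh weights. Declare as outliers all records outside the $k$ highest-ranked clusters. Do the same with the $z$ records of $P$ farthest from their prototypes, breaking ties by the order of $\mathcal X$. By Lem. 4, trimming increases the sensitivity by only a constant factor.

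If the trial passes, the clusters outside the $k$ largest have total weight at most $2z$. The same then holds for those outside the $k$ highest-ranked. So trimming leaves at most $k$ clusters, at most $3z\le\varepsilon n$ outliers, and cost at most $C_1B$.

Algorithm 1 scans a list of types. Its random stopping is inspired by private selection [13].

> **Algorithm 1** Stable selection
>
> **Input:** a data set $P$; an ordered list of $T$ types, independent of $P$, that includes one of kind (a) or (b).
>
> **Output:** a type and a clustering.
>
> 1. Set $h=\ln(n\Delta^p)$ and $L=\lceil\log_2(Th)\rceil$.
> 2. For each type in order, generate $\lceil h\,14^L\rceil$ *blocks*, each consisting of $L$ independent trials of that type.
> 3. Accept the first block in which all trials pass.
> 4. Return its type and its first trial, trimmed.

**Lemma 6.**

*(i) If a type succeeds with probability at least $1/14$, then Algorithm 1 returns it or an earlier type with probability at least $1-1/(n\Delta^p)$.*

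*(ii) For $P'=P\cup\{v\}$, the returned clusterings satisfy*

$$\mathbb E\,\delta(\phi,\phi')+n\Pr[\text{the returned types differ}]=O(L\varepsilon^{-1}\log^3n).$$

*Proof.* All blocks of the type in (i) are rejected with probability at most $(1-14^{-L})^{h14^L}\le e^{-h}$.

For (ii), let $A=O(\log^3n)$ bound the sensitivity of a trial, before and after trimming. A trial passes in exactly one of the two runs with probability at most $A/z$.

For block $j$, let $q_j$ be the larger of the passing probabilities of one of its trials on $P$ and on $P'$. Let $\beta_j$ be the probability that both runs reject all earlier blocks. We charge the loss to the first block that either run accepts.

Exactly one run accepts block $j$ with probability at most $2L(A/z)q_j^{L-1}$, and the loss is then at most $2n$. If both runs accept it, the loss is the distance between their trimmed first trials. That distance is independent of the other $L-1$ trials, so this case contributes at most $Aq_j^{L-1}$. Since blocks are independent, the total is at most

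$$(A+4LAn/z)\sum_j\beta_jq_j^{L-1}.$$

Block $j$ is the first to be accepted with probability at least $\beta_jq_j^L$, so $\sum_j\beta_jq_j^L\le1$. Hence the blocks with $q_j\ge1/28$ contribute at most $28$ to the sum. There are at most $2Th14^L\le2\cdot28^L$ blocks, so the remaining ones contribute at most $56$. ∎

*Proof of Thm. 1.* Put $B_0=0$ and $B_\ell=2^{\ell-1}$ for $1\le\ell\le H$, where $H$ is the least index with $B_H\ge n\Delta^p$. Run Algorithm 1 on all types $(k,B_\ell,\lambda)$, in order of increasing budget. This list includes a type of kind (a).

Claim (i) holds by trimming. The smallest budget that is at least $\mathrm{Opt}_k$ is at most $2\,\mathrm{Opt}_k$, so (ii) follows from Lems. 5 and 6(i). Finally, $T=O(\log^2(n\Delta))$ and $L=O(\log\log(n\Delta))$, so (iii) follows from Lem. 6(ii). The number of trials is polynomial in $Th$, and each takes polynomial time. ∎

## IV. Hierarchical Clustering

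The attacks in [2], [3] target hierarchical methods, which describe the data at all resolutions. We represent a *hierarchy* by maps $G_0,\dots,G_H:P\to P$ whose partitions into fibers become coarser with the index. A *$k$-cut* is a clustering that agrees with some $G_\ell$ on at most $k$ of its fibers and treats all other records as outliers.

**Theorem 4.** *Let $3/n\le\varepsilon\le1$. There is a randomized algorithm, running in time polynomial in $n$ and $\log\Delta$, that returns a hierarchy together with a $k$-cut for every $1\le k\le n$, such that*

*(i) each $k$-cut has at most $\varepsilon n$ outliers in expectation, and expected cost at most $C\cdot\mathrm{Opt}_k$;*

*(ii) under $m$ insertions or deletions, the expected number of clean records at which any level or any cut changes is $O(m\varepsilon^{-1}\log^5(n\Delta))$.*

We nest solutions with doubling costs, as in [14]. The difficulty is that errors could multiply from level to level. Doubly stochastic maps make them add instead.

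*Proof.* **Construction.** For each $\ell$, run Algorithm 1 independently on all types $(k,B_\ell,\lambda)$, in order of increasing $k\le n$. This list includes a type of kind (b), and $L=O(\log(n\Delta))$. Let $k_\ell$ be the returned value of $k$, and let $\phi_\ell$ be the returned clustering. We have $k_H=1$, because of kind (a).

Draw a fresh random order of the records for each level. If $\phi_\ell(x)=\bot$, put $g_\ell(x)=x$. Otherwise, let $g_\ell(x)$ be the first member of the cluster of $x$ in this order, as in min-wise hashing [15]. Define $G_\ell=g_\ell\circ G_{\ell-1}$, with $G_{-1}$ the identity. These maps form a hierarchy.

For a given $k$, let $\ell=\ell(k)$ be the first level with $k_\ell\le k$. The $k$-cut sends $x$ to $\bot$ if $\phi_\ell(G_{\ell-1}(x))=\bot$, and to $G_\ell(x)$ otherwise. The map $g_\ell$ fixes outliers and sends non-outliers to non-outliers. So the cut retains at most $k$ entire fibers of $G_\ell$.

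Condition on all the $\phi_j$. The maps $g_j$ are then independent, and each has a doubly stochastic transition matrix. Hence

$$\mathbb E\,|G_{j-1}^{-1}(y)|=1\qquad\text{for all }y\in P\text{ and all }j.\tag{6}$$

**Accuracy.** By (6), the cut has at most $\varepsilon n$ outliers in expectation. The triangle inequality through the prototypes gives $\mathbb E\sum_yd(y,g_j(y))^p\le2^pC_1B_j$. By (6) and Minkowski's inequality, still conditionally on the $\phi_j$,

$$\Big(\mathbb E\sum_xd(x,G_\ell(x))^p\Big)^{1/p}\le\sum_{j\le\ell}2(C_1B_j)^{1/p}=O(B_\ell^{1/p}).$$

Let $\ell^*$ be the first level with $B_{\ell^*}\ge\mathrm{Opt}_k$, so that $B_{\ell^*}\le2\,\mathrm{Opt}_k$. By Lems. 5 and 6(i), we have $\ell(k)\le\ell^*$ except with probability $1/(n\Delta^p)$. This exception adds at most $1$ to the expected cost, which is at most $\mathrm{Opt}_k$ when the optimum is positive. If $\mathrm{Opt}_k=0$, then $\ell(k)=0$ almost surely, because of kind (c). This proves (i).

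**Sensitivity.** Let $P'=P\cup\{v\}$, and condition also on all the $\phi'_j$. Let $X_j\subseteq P$ be the set on which $\phi_j\ne\phi'_j$ or $g_j\ne g'_j$.

Two clusters $F,F'$ with the same prototype have different first members with probability $|F\triangle F'|/|F\cup F'|$. So the expected number of records of $F\cap F'$ in $X_j$ is at most $|F\triangle F'|$. Summing over prototypes gives $\mathbb E|X_j|\le3\delta(\phi_j,\phi'_j)$.

Suppose that $k_j=k'_j$ for all $j$. By induction on $j$, a record $x$ with $G_{j-1}(x)\notin X_j$ for all $j$ has the same image at every level, and hence in every cut. The set $X_j$ is conditionally independent of $G_{j-1}$. By (6), the expected number of affected records is therefore at most

$$\sum_{j=0}^H\Big(3\,\mathbb E\,\delta(\phi_j,\phi'_j)+n\Pr[k_j\ne k'_j]\Big).$$

By Lem. 6(ii), this is $O(HL\varepsilon^{-1}\log^3n)$. The triangle inequality for $\delta$ extends the bound to $m$ changes. ∎

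## V. Discussion

A small example shows what the construction has to overcome. Take many records at pairwise distance $2$, and insert one record at distance $1$ from all of them. It changes every count $N(x,1)$. If it becomes a prototype, assignment to the nearest prototype gives it every record that is not itself a prototype. This is why we need Lem. 2, and why our strategy does not always assign a record to its nearest prototype.

The guarantees do not require a long-lived secret. Fix any ground-truth partition of the clean records, and count the misclustered ones under the best matching of labels. An insertion attack changes this count by at most the damage. So its expectation rises by at most $m$ times the sensitivity. This conclusion involves only the distribution of each output. It thus holds when every run uses a fresh seed, even against an attacker who has seen all earlier outputs.

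When the number of clusters is penalized instead of prescribed, no outliers are needed. By Lem. 3, $\psi_\lambda$ approximates $\min_O\,(V(O)+\lambda|O|)$ within a constant factor in expectation, with sensitivity $O(\log^2n)$. This objective covers uniform facility location and DP-means [24].

The results have limitations. The cost is measured on the retained records and compared with the optimum on all records, and the outliers may include entire small clusters. The constants are large, and we report no experiments. Nothing is claimed against an attacker who learns the seed before choosing $P'$.

## VI. Related Work

The poisoning of clustering was formalized by Biggio *et al.* [2], [3], who measure an attack by how much it changes the co-membership of clean records. A damage of $D$ alters at most $nD$ such pairs, so our bounds apply to that objective too. From [1] we take the model of a learner who publishes a distribution and hides its realization. We do not use the parametric families or the equilibrium conditions of that work.

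Ackerman *et al.* [4] study the addition of small sets of points, and obtain robustness of k-means-type methods on well-clusterable data. Average sensitivity [17] instead considers the deletion of a uniformly random record. It has been studied for Euclidean k-clustering by Yoshida and Ito [5], and for hierarchical k-median by Li *et al.* [6]. These are the closest predecessors of Thms. 1 and 4. They need no outliers, but their bounds grow with $k$ and do not cover adversarial insertions. Thm. 3 shows that outliers become necessary once the change is adversarial.

Consistent and dynamic clustering [18], [19] limit the number of centers that change along a sequence of updates. One center may serve most of the data, so this does not limit the number of relabeled records. Private [20] and replicable [21] algorithms stabilize the output as a whole. Our strategy lets an insertion change a few small clusters and bounds their total size, which is what removes the dependence on $k$. Resilient clustering [22] concerns small perturbations of the distances among a fixed set of points.

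To the best of our knowledge, no earlier constant-factor algorithm for metric k-median or k-means, with or without outliers, has polylogarithmic worst-case label sensitivity for all $k$. Thm. 1 achieves this for every fixed $\varepsilon$.

## VII. Conclusions and Future Work

We have shown that randomization is necessary and sufficient to protect approximate k-means and k-median clustering from poisoning, when a small fraction $\varepsilon$ of outliers is allowed. Already for two clusters, a deterministic learner can lose a constant fraction of its labels to one record. A randomized learner loses only $1/\varepsilon$ labels per record in expectation, up to logarithms, even across a whole hierarchy. For $2\le k\le\varepsilon n$, only the logarithms can be improved.

Three questions remain. The first is whether any logarithmic factor is needed in general metrics. The second is the best approximation factor compatible with polylogarithmic sensitivity. The third is whether a simpler strategy, with constants small enough for malware analysis, enjoys comparable guarantees.
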